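# Error Bounds and Sharp Step-Size Conditions for a General Composite Algorithm with Asymptotically Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composite algorithm of Wangkeeree, Kamraksa, and Wangkeeree (2011) for a general equilibrium problem and finitely many asymptotically nonexpansive mappings. Their theorem ties the Lipschitz constant $1+h_n$ of the power used at step $n$ to the step size $\alpha_n$ by $h_n=o(\alpha_n)$. We replace this requirement by one that adapts to the error bound of the problem. For bounded iterates and standard parameters, a Hölder error bound of exponent $\theta$ gives strong convergence when $h_n=o(\alpha_n^{(2-2\theta)/(2-\theta)})$, and a linear error bound needs no rate for $h_n$ at all. Planar examples show that the first condition is sharp for regular step sizes and that no error bound weaker than linear makes a rate unnecessary. Without any error bound, we recover the original theorem with four of its hypotheses deleted.

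## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. A mapping $F:C\to H$ is *$\delta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\delta\|x-y\|^2$ on $C$. Following Goebel and Kirk [1], we call $S:C\to C$ *asymptotically nonexpansive* if, for some sequence $0\le k_m\to0$,
$$\|S^mx-S^my\|\le(1+k_m)\|x-y\|,\quad\forall x,y\in C,\ m\ge1.\tag{1.1}$$
For a bifunction $\phi:C\times C\to\mathbb R$, the general equilibrium problem asks for a point of
$$\mathrm{EP}=\{z\in C:\phi(z,y)+\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.\tag{1.2}$$

In 2005, Combettes and Hirstoaga [2] developed resolvent methods for the case $A=0$. In 2007, S. Takahashi and W. Takahashi [3] combined them with viscosity approximation. In 2010, Yao and Liou [4] gave a composite algorithm for (1.2) and one nonexpansive mapping. Wangkeeree et al. [5] extended it to asymptotically nonexpansive mappings $S_1,\dots,S_N$ with sequences $\{k^{(i)}_m\}$. Write $n=(p(n)-1)N+i(n)$ with $i(n)\in\{1,\dots,N\}$, and put
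$$W_n=S_{i(n+1)}^{p(n+1)},\qquad h_n=k^{(i(n+1))}_{p(n+1)},$$
so that $W_n$ is $(1+h_n)$-Lipschitz. Their algorithm starts from $x_0\in C$ and reads
$$\begin{gathered}\phi(u_n,y)+\langle Ax_n,y-u_n\rangle+\frac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=\alpha_n\gamma f(x_n)+(I-\alpha_nF)W_nx_n,\\ x_{n+1}=\mu_nP_Cy_n+(1-\mu_n)u_n.\end{gathered}\tag{1.3}$$
Their Theorem 3.1 asserts strong convergence to the point $x^*$ of $\Omega:=\mathrm{EP}\cap\bigcap_i\mathrm{Fix}(S_i)$ that satisfies
$$\langle(F-\gamma f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1.4}$$
In addition to the standard conditions (C1) and (C2) of Section 3, it requires
$$h_n=o(\alpha_n),\tag{1.5}$$
$$\frac{\alpha_{n+1}}{\alpha_n}\to1,\qquad\frac{\mu_{n+1}-\mu_n}{\alpha_{n+1}}\to0,\qquad\sum_n\sup_{x\in B}\|W_{n+1}x-W_nx\|<\infty\tag{1.6}$$
for every bounded $B\subset C$. It also requires that each cyclic product of the $S_i$ have fixed point set $\bigcap_i\mathrm{Fix}(S_i)$.

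Conditions of type (1.5) are customary for anchored iterations with powers; see Chidume et al. [6] and Shahzad and Udomene [7]. Zegeye and Shahzad [8] treated a finite family without any asymptotic regularity assumption, but kept (1.5). The hybrid method of Kim and Xu [9] avoids it by building the numbers $k_n$ and the diameter of $C$ into extra projections.

A separate line of work concerns error bounds [10, 11]. Luke et al. [12] showed that an error bound can compensate for a small violation of nonexpansiveness in a Picard iteration, so that the iterates approach the solution set. Barros et al. [13] obtained rates for Halpern's iteration with quasi-nonexpansive operators under Hölder error bounds. For (1.3), however, approaching $\Omega$ is not enough. When $h_n$ is much larger than $\alpha_n$, the powers can push the iterates along $\Omega$ and defeat the selection of $x^*$.

In this paper, we determine how much of (1.5) an error bound can replace. The first line of (1.3) says that $u_n=Tx_n$, where $T$ is nonexpansive and $\mathrm{Fix}(T)=\mathrm{EP}$. Set
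$$d(x)=\operatorname{dist}(x,\Omega),\qquad\Delta(x)=\|x-Tx\|+\sum_{i=1}^N\|x-S_ix\|.$$
A *gauge* is a continuous nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. The problem has an *error bound with gauge $\sigma$* if each bounded $B\subset C$ has a constant $\kappa$ with
$$d(x)\,\sigma(d(x))\le\kappa\Delta(x),\quad\forall x\in B.\tag{1.7}$$
The bound is *Hölder with exponent $\theta\in(0,1]$* if $\sigma(s)=s^{1/\theta-1}$. It is *linear* if $\sigma(0)>0$, which amounts to $\theta=1$. Define $\omega_n,\beta_n\ge0$ by
$$\omega_n\sigma(\omega_n)^2=\alpha_n,\qquad\beta_n=\sigma(\omega_n)^2.\tag{1.8}$$
In the Hölder case, $\beta_n=\alpha_n^{\theta^*}$ with $\theta^*:=(2-2\theta)/(2-\theta)$. Under (C1) and (C2), we prove the following.

(I) If (1.7) holds and the iterates are bounded, then $h_n=o(\beta_n)$ gives $x_n\to x^*$. This allows $h_n/\alpha_n\to\infty$.

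(II) Under a linear error bound, bounded iterates converge to $x^*$ however slowly $h_n$ tends to zero. If the bound holds on all of $C$, boundedness is automatic.

(III) The threshold $\beta_n$ is sharp, already in $\mathbb R^2$, whenever $\sigma(0)=0$, the function $\sigma(s)/s^q$ is nonincreasing for some $q>0$, $\alpha_n$ is nonincreasing, and $(n+1)\alpha_n$ is nondecreasing. For arbitrary step sizes, the linear gauges are the only ones for which (II) holds.

(IV) With no error bound, (1.5) alone gives convergence. This contains [5, Theorem 3.1].

Statement (IV) parallels [8]. The main contribution is (I)–(III), and the tool that controls the motion along $\Omega$ is Lemma 2.5.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$; it is nonexpansive. We put $[a]_+=a_+=\max\{a,0\}$. The bifunction $\phi$ is subject to the usual conditions:

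(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

Here $x,y,z$ range over $C$.

**Lemma 2.1** (see [2]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one point $T_rx\in C$ with $\phi(T_rx,y)+r^{-1}\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

The next two lemmas are also known. We include their short proofs.

**Lemma 2.2.** *Let $A$ be $\alpha$-inverse-strongly monotone, $0<r<2\alpha$, $T=T_r(I-rA)$, and $c_0=1-r/(2\alpha)$. Then $\mathrm{Fix}(T)=\mathrm{EP}$ and*
$$\|Tx-Ty\|^2\le\|x-y\|^2-c_0\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in C.$$

*Proof.* The first assertion follows from the definition of $T_r$. Put $e=(x-Tx)-(y-Ty)$ and $v=Ax-Ay$. Firm nonexpansiveness gives
$$\begin{aligned}\|Tx-Ty\|^2&\le\|x-y-rv\|^2-\|e-rv\|^2\\&\le\|x-y\|^2-\|e\|^2+2r\langle e,v\rangle-2\alpha r\|v\|^2.\end{aligned}$$
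The sum of the last two terms is at most $r\|e\|^2/(2\alpha)$. □

**Lemma 2.3** (compare [1, 14]). *Let $S:C\to C$ be asymptotically nonexpansive. Then $\mathrm{Fix}(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

*Proof.* Since $S$ is continuous, $\mathrm{Fix}(S)$ is closed, and $S^mx\to x$ implies $Sx=x$. If $x=ta+(1-t)b$ with $a,b\in\mathrm{Fix}(S)$ and $t\in[0,1]$, then
$$\begin{aligned}\|S^mx-x\|^2&=t\|S^mx-a\|^2+(1-t)\|S^mx-b\|^2-t(1-t)\|a-b\|^2\\&\le(2k_m+k_m^2)\|a-b\|^2\to0.\end{aligned}$$
For the last assertion, let $L=\limsup_n\|x_n-x\|^2$. For fixed $m$ we have $x_n-S^mx_n\to0$. Hence
$$L+\|x-S^mx\|^2=\limsup_n\|x_n-S^mx\|^2\le(1+k_m)^2L,$$
and again $S^mx\to x$. □

**Lemma 2.4** (see [15]). *Let $a_j,e_j\ge0$ and $\nu_j\in[0,1]$ satisfy $a_{j+1}\le(1-\nu_j)a_j+e_j$, $\sum\nu_j=\infty$, and $\sum e_j<\infty$. Then $a_j\to0$.*

The usual analysis tests one step of the iteration against the target $z$ only, and the Lipschitz excess $t$ then costs a multiple of $t\|x-z\|^2$. We test it against a point of $\Omega$ close to $x$ and extrapolate to $z$. This multiplies the cost by a factor that is small near $\Omega$.

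**Lemma 2.5.** *Let $\Omega\subset H$ be closed and convex, $z\in\Omega$, and $x,x',g\in H$. Let $M\ge\max\{1,\|g\|\}$, $E\ge0$, $t\in[0,1]$, $\varepsilon\in(0,1]$, and $\lambda\in[0,\varepsilon]$. Suppose that*
$$\|x'-w\|^2\le(1+Mt)\|x-w\|^2-E-2\lambda\langle g,x-w\rangle+M\lambda^2\tag{2.1}$$
*for every $w$ on the segment from $P_\Omega x$ to $z$. Let $d,d'$ be the distances from $x,x'$ to $\Omega$, and let $s=d+\lambda$. Then, reading $E/s$ as $0$ when $s=0$,*
$$d'\le d+M(td+\lambda)-\frac{E}{4Ms},\tag{2.2}$$
$$\begin{aligned}\|x'-z\|^2+3\varepsilon d'\le{}&\|x-z\|^2+3\varepsilon d-2\lambda\langle g,x-z\rangle+\frac{2Mts}{\varepsilon}\|x-z\|^2\\&+6M\varepsilon(td+\lambda)-\frac{\varepsilon E}{4Ms}.\end{aligned}\tag{2.3}$$

*Proof.* Put $w_0=P_\Omega x$. If $s=0$, then (2.1) at $w_0=x$ gives $x'=x$, and both claims hold. Let $s>0$ and $\bar d=d+M(td+\lambda)$, so that $0<\bar d\le2Ms$. Inequality (2.1) at $w_0$ gives $d'^2\le\bar d^{\,2}-E$. Hence
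$$\bar d-d'\ge\frac{E}{2\bar d}\ge\frac{E}{4Ms}\ge0,\tag{2.4}$$
which is (2.2).

The function
$$Q(w)=\|x'-w\|^2-\|x-w\|^2+2\lambda\langle g,x-w\rangle$$
is affine in $w$, and $Q(w)\le Mt\|x-w\|^2+M\lambda^2$ on the segment. We claim that
$$Q(z)\le\frac{2Mts}{\varepsilon}\|x-z\|^2+3M\varepsilon(td+\lambda)+2\varepsilon(\bar d-d').\tag{2.5}$$
If $s\ge\varepsilon$, this follows by taking $w=z$. Otherwise let $\vartheta=s/\varepsilon\in(0,1)$ and $w=(1-\vartheta)w_0+\vartheta z$. Then $\|x-w\|\le d+\vartheta\|x-z\|$ and
$$-Q(w_0)\le d^2-d'^2+2M\lambda d\le2d(\bar d-d')+2M\lambda d.$$
The last expression is nonnegative, and $\vartheta Q(z)=Q(w)-(1-\vartheta)Q(w_0)$. Therefore
$$\vartheta Q(z)\le2Mtd^2+2Mt\vartheta^2\|x-z\|^2+M\lambda^2+2M\lambda d+2d(\bar d-d').$$
Dividing by $\vartheta$ and using $d,\lambda\le\varepsilon\vartheta$ proves (2.5). Finally, (2.4) gives
$$2\varepsilon(\bar d-d')\le3\varepsilon(d-d')+3M\varepsilon(td+\lambda)-\frac{\varepsilon E}{4Ms}.$$
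Inserting this into (2.5) yields (2.3). □

## 3. Main Results

We work under the following hypothesis.

(H) The mappings $S_1,\dots,S_N:C\to C$ are asymptotically nonexpansive, $\phi$ satisfies (A1)–(A4), $A$ is $\alpha$-inverse-strongly monotone, $0<r<2\alpha$, and $\Omega\ne\emptyset$. The mapping $F:C\to H$ is $\delta$-strongly monotone and $L_F$-Lipschitz, $f:C\to H$ is $\rho$-Lipschitz, $\gamma>0$, and $\tau:=\delta-\gamma\rho>0$.

By Lemmas 2.2 and 2.3, $\Omega$ is closed and convex. The mapping $G=F-\gamma f$ is Lipschitz and $\tau$-strongly monotone, so (1.4) has a unique solution $x^*$. For $R>0$ and $t\ge0$, put $C_R=\{x\in C:\|x-x^*\|\le R\}$ and
$$\Psi_R(t)=\sup_{x\in C_R\setminus\Omega}\left[t\,d(x)-\frac{\Delta(x)^2}{d(x)}\right]_+,\tag{3.1}$$
with $\sup\emptyset=0$. One always has $\Psi_R(t)\le Rt$, and an error bound makes $\Psi_R$ smaller near $0$.

**Theorem 3.1.** *Assume (H), and let $\{x_n\}$ be generated by (1.3) from any $x_0\in C$. Suppose that $\{\alpha_n\},\{\mu_n\}\subset[0,1]$ satisfy*

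(C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C2) *$0<\liminf_n\mu_n\le\limsup_n\mu_n<1$;*

(C3) *$\sum_n[\Psi_R(Lh_n)-\varepsilon\alpha_n]_+<\infty$ for all $R,L,\varepsilon>0$.*

*Then either $x_n\to x^*$ strongly or $\|x_n\|\to\infty$. The first alternative holds in each of the following cases:*

(a) *$C$ is bounded;*

(b) *$\sum_n[h_n-\tau'\alpha_n]_+<\infty$ for some $\tau'\in(0,\tau)$;*

(c) *$d(x)\le\kappa\Delta(x)$ for some $\kappa>0$ and all $x\in C$. In this case (C3) is automatic.*

*Proof.* Write $z=x^*$, and choose $\mu>0$ with $\mu\le\mu_n\le1-\mu$ for large $n$. Group the indices into blocks $I_j=\{2Nj,\dots,2Nj+2N-1\}$, and put
$$X_j=x_{2Nj},\qquad\lambda_j=\sum_{n\in I_j}\mu_n\alpha_n,\qquad t_j=\max_{n\in I_j}h_n.$$
Then $\lambda_j\to0$, $t_j\to0$, and $\sum\lambda_j=\infty$. As $n$ runs over $I_j$, the mapping $W_n$ runs over $S_i^{2j+1}$ and $S_i^{2j+2}$ for $1\le i\le N$. Below, "for large $j$" refers to a threshold that does not depend on the iterates.

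*Step 1.* Fix $R\ge1$. We first show that there are constants $0<c\le1\le M$ with the following property. For large $j$, if $X_j\in C_R$, then $\|GX_j\|\le M$ and, for all $w\in\Omega\cap C_R$,
$$\|X_{j+1}-w\|^2\le(1+Mt_j)\|X_j-w\|^2-c\Delta(X_j)^2-2\lambda_j\langle GX_j,X_j-w\rangle+M\lambda_j^2.\tag{3.2}$$
All constants in this step depend only on $R,N,\mu,c_0$, the Lipschitz constants of $F,\gamma f,S_1,\dots,S_N$, and an upper bound for $\|Gz\|$.

Take $j$ so large that $t_j,\lambda_j\le1$ and $\mu\le\mu_n\le1-\mu$ on $I_j$. For $n\in I_j$, put $v_n=W_nx_n$ and $g_n=Fv_n-\gamma f(x_n)$. Then $y_n=v_n-\alpha_ng_n$ and
$$\|x_{n+1}-z\|\le2\|x_n-z\|+\alpha_n\|g_n\|,\qquad\|g_n\|\le\|Gz\|+(2L_F+\gamma\rho)\|x_n-z\|.\tag{3.3}$$
Thus $x_n-z$, $u_n-z$, $v_n-z$, and $g_n$ are $O(1)$ on the block. We have
$$\begin{aligned}\|x_{n+1}-w\|^2&=\mu_n\|P_Cy_n-w\|^2+(1-\mu_n)\|u_n-w\|^2-\mu_n(1-\mu_n)\|P_Cy_n-u_n\|^2,\\\|P_Cy_n-w\|^2&\le(1+3h_n)\|x_n-w\|^2-2\alpha_n\langle g_n,v_n-w\rangle+O(\alpha_n^2),\\\|u_n-w\|^2&\le\|x_n-w\|^2-c_0\|x_n-u_n\|^2.\end{aligned}$$
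Let $D_n=\|x_n-u_n\|+\|x_n-v_n\|$. Since $\|P_Cy_n-v_n\|\le\alpha_n\|g_n\|$, we have
$$D_n\le2\|x_n-u_n\|+\|P_Cy_n-u_n\|+O(\alpha_n).$$
Consequently, for some $c_1>0$,
$$\|x_{n+1}-w\|^2\le(1+3h_n)\|x_n-w\|^2-c_1D_n^2-2\mu_n\alpha_n\langle g_n,v_n-w\rangle+O(\alpha_n^2).\tag{3.4}$$

Put $D=\sum_{n\in I_j}D_n$. We have $\|x_{n+1}-x_n\|\le D_n+O(\alpha_n)$ and $\alpha_n\le\lambda_j/\mu$. Hence $x_n-X_j$, $v_n-X_j$, and $g_n-GX_j$ are all $O(D+\lambda_j)$. In particular,
$$\begin{aligned}\|x_n-w\|^2&\le2\|X_j-w\|^2+O(D^2+\lambda_j^2),\\\langle g_n,v_n-w\rangle&=\langle GX_j,X_j-w\rangle+O(D+\lambda_j).\end{aligned}$$
Summing (3.4) over $I_j$ gives
$$\begin{aligned}\|X_{j+1}-w\|^2\le{}&(1+12Nt_j)\|X_j-w\|^2-\frac{c_1}{2N}D^2-2\lambda_j\langle GX_j,X_j-w\rangle\\&+O(t_jD^2+\lambda_jD+\lambda_j^2).\end{aligned}$$
For large $j$, the last term is at most $c_1D^2/(4N)+O(\lambda_j^2)$.

It remains to check that $\Delta(X_j)=O(D+\lambda_j)$. We have $\|X_j-TX_j\|\le D$ and, for $n\in I_j$,
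$$\|X_j-W_nX_j\|\le\|X_j-v_n\|+2\|x_n-X_j\|=O(D+\lambda_j).$$
Moreover,
$$\|X_j-S_iX_j\|\le\|X_j-S_i^{2j+2}X_j\|+(1+k_1^{(i)})\|S_i^{2j+1}X_j-X_j\|.$$
This proves (3.2).

*Step 2.* For $\varepsilon\in(0,1]$, put $V_\varepsilon(x)=\|x-z\|^2+3\varepsilon d(x)$. Next, we show that for large $j$ (depending on $\varepsilon$), $X_j\in C_R$ implies
$$V_\varepsilon(X_{j+1})\le(1-2\tau\lambda_j)V_\varepsilon(X_j)+2\tau\lambda_jK\varepsilon+e_j.\tag{3.5}$$
Here $K=3R+(6M+3)/(2\tau)$ does not depend on $\varepsilon$, and
$$e_j=\sum_{n\in I_j}[\Psi_R(Lh_n)-\varepsilon\mu\alpha_n]_+,\qquad L=\frac{32MR^2}{c_2\varepsilon^2},\qquad c_2=\frac{c}{8M}.$$
By (C3), $\sum e_j<\infty$.

Drop the index $j$, and write $d=d(X)$, $\Delta=\Delta(X)$, $s=d+\lambda$. The segment from $P_\Omega X$ to $z$ lies in $\Omega\cap C_R$, so Lemma 2.5 applies with $g=GX$ and $E=c\Delta^2$. Together with the strong monotonicity of $G$, it gives
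$$V_\varepsilon(X_{j+1})\le V_\varepsilon(X)-2\tau\lambda\|X-z\|^2+6M\varepsilon\lambda+B_1+B_2,\tag{3.6}$$
where
$$B_1=\frac{8MR^2ts}{\varepsilon}-\frac{c_2\varepsilon\Delta^2}{s},\qquad B_2=2\lambda\langle Gz,z-X\rangle-\frac{c_2\varepsilon\Delta^2}{s}.$$

If $d\le\lambda$, then $B_1\le16MR^2t\lambda/\varepsilon\le\varepsilon\lambda$ for large $j$. If $d>\lambda$, then $s\le2d$. Since $t=h_n$ for some $n\in I_j$, we get
$$B_1\le\frac{c_2\varepsilon}{2}\left(Ltd-\frac{\Delta^2}{d}\right)\le\Psi_R(Lt)\le\varepsilon\lambda+e_j.$$

To bound $B_2$, note that there is $\eta>0$ such that
$$x\in C_R,\quad\Delta(x)\le\eta\quad\Longrightarrow\quad\langle Gz,z-x\rangle\le\varepsilon.\tag{3.7}$$
Otherwise, weak compactness and Lemma 2.3, applied to $T$ and to each $S_i$, would give $x\in\Omega$ with $\langle Gz,z-x\rangle\ge\varepsilon$, contrary to (1.4). Thus $B_2\le2\varepsilon\lambda$ if $\Delta\le\eta$. If $\Delta>\eta$, then
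$$B_2\le2\lambda R\|Gz\|-\frac{c_2\varepsilon\eta^2}{R+1}\le0$$
for large $j$. Substituting these bounds and $\|X-z\|^2\ge V_\varepsilon(X)-3\varepsilon R$ into (3.6) proves (3.5).

*Step 3.* Next, we show that each $R\ge2$ has an index $j(R)$, independent of the iterates, with the following property. If $\|X_m-z\|\le R-1$ for some $m\ge j(R)$, then $X_j\in C_R$ for all $j\ge m$, and $x_n\to z$.

Choose $\varepsilon$ with $K\varepsilon\le1$; then also $3R\varepsilon\le1$. Choose $j(R)$ so that Step 2 applies and $2\tau\lambda_j\le1$ for $j\ge j(R)$, and so that $\sum_{j\ge j(R)}e_j\le1$. Induction in (3.5) gives
$$V_\varepsilon(X_j)\le(R-1)^2+1+\sum_{l=m}^{j-1}e_l\le R^2,\qquad j\ge m.$$
Hence $X_j$ stays in $C_R$.

Now (3.5) holds eventually for every $\varepsilon\in(0,1]$. Lemma 2.4, applied to $[V_\varepsilon(X_j)-K\varepsilon]_+$, gives $\limsup_j\|X_j-z\|^2\le K\varepsilon$. Therefore $X_j\to z$, and (3.3) gives $x_n\to z$.

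If $\|x_n\|\not\to\infty$, then (3.3) shows that $\{X_j\}$ has a bounded subsequence. The property just proved then applies for a suitable $R$. This establishes the dichotomy and case (a).

*Step 4.* Finally, we treat (b) and (c). The mapping $I-\alpha_nF$ is Lipschitz with constant $1-\alpha_n\delta+\alpha_n^2L_F^2/2$. Hence, for large $n$,
$$\|y_n-z\|\le\left(1-\tau\alpha_n+\tfrac12\alpha_n^2L_F^2+h_n\right)\|x_n-z\|+\alpha_n\|Gz\|.$$
In case (b), put $\tau_0=(\tau-\tau')/2$ and $b_n=[h_n-\tau'\alpha_n]_+$. Eventually,
$$\|x_{n+1}-z\|\le(1-\tau_0\mu_n\alpha_n+b_n)\|x_n-z\|+\mu_n\alpha_n\|Gz\|.$$
So $\max\{\|x_n-z\|,\|Gz\|/\tau_0\}$ grows by a factor of at most $1+b_n$ at step $n$. Since $\sum b_n<\infty$, the sequence is bounded.

In case (c), $\Psi_R(t)=0$ for $t\le\kappa^{-2}$ and all $R$, so (C3) holds. Also, (1.4) gives
$$\langle Gz,z-x\rangle\le\|Gz\|\,d(x),\tag{3.8}$$
so (3.7) holds with $\eta=\varepsilon/(1+\kappa\|Gz\|)$.

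For $\Lambda\ge1$, the points $(x_n-z)/\Lambda$ obey the same iteration on $(C-z)/\Lambda$. In this rescaled problem, $T$ and the $S_i$ are conjugated by $x\mapsto z+\Lambda x$, and $F,f$ are replaced by $F(z+\Lambda\,\cdot)/\Lambda$ and $f(z+\Lambda\,\cdot)/\Lambda$. The Lipschitz constants and $c_0,\tau,\kappa$ are unchanged, and $\|Gz\|$ is divided by $\Lambda$. Thus a single index $m=j(2)$ serves in Step 3 for all $\Lambda\ge1$. Taking $\Lambda=1+\|X_m-z\|$ gives $x_n\to z$. □

We now make (C3) explicit, beginning with the case in which no error bound is available.

**Corollary 3.2.** *Assume (H), (C1), and (C2). If $h_n=o(\alpha_n)$ or $\sum h_n<\infty$, then $x_n\to x^*$ strongly.*

*Proof.* Since $\Psi_R(t)\le Rt$, either assumption gives both (C3) and (b). □

*Remark 3.3.* In [5], $I-F$ is a contraction with some constant $c<1$ (see [5, Lemma 2.7]), and $\gamma\rho<1-c$. Then $F$ is Lipschitz and $(1-c)$-strongly monotone, so (H) holds. Corollary 3.2 therefore contains [5, Theorem 3.1], without the three conditions (1.6) and without the condition on cyclic products.

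The last condition in (1.6) is restrictive. For $x\in\mathrm{Fix}(S_i)$, it forces $W_nx\to x$, hence $S_l^mx\to x$ for every $l$. So it can hold only when all the $S_i$ have the same fixed points.

**Corollary 3.4.** *Assume (H), (C1), and (C2), and suppose that $\{x_n\}$ is bounded, as it is when $C$ is bounded. Then $x_n\to x^*$ strongly in each of the following cases:*

(i) *(1.7) holds and $h_n=o(\beta_n)$, with $\beta_n$ as in (1.8);*

(ii) *a linear error bound holds;*

(iii) *a Hölder error bound with exponent $\theta\in(0,1)$ holds, and either $h_n=o(\alpha_n^{\theta^*})$ or $\sum h_n^{1/\theta^*}<\infty$;*

(iv) *$H$ is finite dimensional and $h_n=O(\alpha_n)$.*

*Proof.* Under (1.7), a point $x$ contributes a positive value to (3.1) only if
$$\sigma(d(x))^2<\kappa^2t.\tag{3.9}$$
In case (i), $\kappa^2Lh_n\le\sigma(\omega_n)^2$ eventually. Then (3.9) with $t=Lh_n$ forces $d(x)<\omega_n$. Hence $\Psi_R(Lh_n)\le Lh_n\omega_n=o(\alpha_n)$, and (C3) holds.

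Case (ii) is case (i) with $\sigma\equiv1$. The first part of (iii) is also a special case of (i). For the second part, (3.9) gives $d(x)=O(t^{\theta/(2-2\theta)})$, so $\Psi_R(t)=O(t^{1/\theta^*})$.

In case (iv), a positive value in (3.1) forces $\Delta(x)\le R\sqrt t$. By compactness of $C_R$, such points satisfy $d(x)\to0$ uniformly as $t\to0$. Thus $\Psi_R(t)=o(t)$, and (C3) follows. □

*Remark 3.5.* The boundedness assumption can be removed by a safeguard borrowed from stochastic approximation, the expanding truncations of Chen [16]. Replace $X_j$ by $x_0$ whenever $\|X_j-x_0\|$ exceeds one plus the number of earlier replacements. Step 3 with $R=2+\|x_0-x^*\|$ shows that all $X_j$ remain in $C_R$ after a sufficiently late replacement. So there are only finitely many replacements, $\{X_j\}$ is bounded, and Step 3 applies again. The safeguarded iteration thus converges to $x^*$ under (H) and (C1)–(C3) alone.

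*Example 3.6.* A linear error bound places no restriction on the rate in (1.1). Let $0<c_m\to0$. Choose a linear projection $E_m$ of $\mathbb R^2$ with norm $1+2c_m$, and define $a_m\in(0,1)$ by $a_m^m=(1+c_m)/(1+2c_m)$. For any Hilbert space $H_0$, let
$$S=I\oplus\bigoplus_m(-a_mE_m)\quad\text{on}\quad C=H=H_0\oplus\bigoplus_m\mathbb R^2.$$
Then $1+c_n\le\|S^n\|\to1$. The inverses $(I+a_mE_m)^{-1}=I-\frac{a_m}{1+a_m}E_m$ are uniformly bounded. So, with $\phi=0$ and $A=0$, case (c) of Theorem 3.1 applies. For instance, $\alpha_n=1/(n+1)$ is admissible when $c_n=1/\log\log(n+3)$.

Lemma 2.5 also gives a rate of convergence. For $h_n=0$ the exponent below agrees with the one obtained in [13] for Halpern's iteration. We do not claim that it is optimal.

**Theorem 3.7.** *Assume (H), (C2), and a Hölder error bound with exponent $\theta\in(0,1]$, and suppose that $\{x_n\}$ is bounded. Let $\alpha_n\asymp n^{-a}$ with $0<a<1$, and let $h_n=O(n^{-b})$ with $b>a\theta^*$. Then*
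$$\|x_n-x^*\|^2=O(n^{-\nu}),\qquad\nu=\min\{a,b\}-a\theta^*.$$

*Proof.* We may assume $b\le a$. Keep the notation of the proof of Theorem 3.1, with all $X_j\in C_R$. Put $d_j=d(X_j)$ and $\pi_j=j^{-a(1-\theta^*)}$. Then
$$\lambda_j\asymp j^{-a}=\pi_j^{2/\theta-1},\qquad j^{-a}\le\pi_j\le j^{-\nu},\qquad t_j\pi_j=O(j^{-a-\nu}).$$

We first show that $d_j=O(\pi_j)$. Suppose $d_j\ge K_1\pi_j$, where $K_1\ge1$ is large enough to ensure $d_j\ge\lambda_j$. By the error bound, the term subtracted in (2.2) is at least
$$c_3d_j^{2/\theta-1}\ge c_3(d_j/\pi_j)j^{-a},$$
with $c_3>0$ independent of $K_1$. On the other hand,
$$M(t_jd_j+\lambda_j)=(d_j/\pi_j)\,j^{-a}\,O(j^{-\nu}+K_1^{-1}).$$
For large $K_1$ and $j$, since $a<1$, it follows that
$$d_{j+1}\le\left(1-\tfrac12c_3j^{-a}\right)d_j\le d_j\pi_{j+1}/\pi_j.$$
If instead $d_j<K_1\pi_j$, then (2.2) gives $d_{j+1}\le K_2\pi_{j+1}$ for a fixed $K_2$. Hence $d_j/\pi_j$ is bounded.

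Next, let $\varepsilon_j=K_3j^{-\nu}$. Choose $K_3$ so large that, eventually,
$$\lambda_j\le\varepsilon_j\le1,\qquad 2Mt_j(d_j+\lambda_j)/\varepsilon_j\le\tau\lambda_j.$$
Put $V_j=\|X_j-z\|^2+3\varepsilon_jd_j$. By (2.3), strong monotonicity, (3.8), and $\varepsilon_{j+1}\le\varepsilon_j$,
$$V_{j+1}\le(1-\tau\lambda_j)V_j+O(\lambda_jj^{-\nu}).$$
For large $j$ we have $(1-\tau\lambda_j/2)j^{-\nu}\le(j+1)^{-\nu}$, so induction gives $V_j=O(j^{-\nu})$. By (3.3), $\|x_n-z\|=O(\|X_j-z\|+j^{-a})$ for $n\in I_j$, and the claim follows. □

The next theorem shows that $o(\beta_n)$ in Corollary 3.4 cannot be replaced by any fixed multiple of $\beta_n$, however small.

**Theorem 3.8.** *Let $\sigma$ be a gauge such that $\sigma(0)=0$ and $\sigma(s)/s^q$ is nonincreasing on $(0,\infty)$ for some $q>0$. Let $\{\bar\alpha_n\}$ be a positive nonincreasing null sequence with $(n+1)\bar\alpha_n$ nondecreasing, and define $\omega_n,\beta_n$ from $\bar\alpha_n$ by (1.8). For each $\varepsilon>0$ there are data satisfying (H), with $N=1$ and $C\subset\mathbb R^2$ compact, and a point $x_0\in C$, such that*

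(i) *the error bound (1.7) holds;*

(ii) *$h_n\le\varepsilon\beta_n$ for all $n$;*

(iii) *$\sum_n\sup_{x\in C}\|W_{n+1}x-W_nx\|<\infty$;*

(iv) *if $\mu_n=1/2$ and $0\le\alpha_n\le\min\{1,\bar\alpha_n\}$, then $\|x_n-x^*\|>1$ for all $n$.*

*Proof.* The sequences $\omega_n$ and $\beta_n$ are positive, nonincreasing, and null, and $(n+1)\beta_n=(n+1)\bar\alpha_n/\omega_n$ is nondecreasing. Let $\zeta\in(0,1]$ be so small that $\xi:=\zeta^2\sigma(2\omega_0)^2$ satisfies $\xi<1$ and $(1-\xi)^{q+1}\ge2/3$. Two more smallness requirements on $\zeta$ appear below.

First, we construct the data. Put $\epsilon_i=\zeta^2\beta_i/(16(i+1))$ for $i\ge0$, and define
$$\begin{gathered}\psi(s)=\zeta s_+\sigma(s_+),\qquad\Gamma(s)=(s,\psi(s)),\qquad\ell(s,y)=s+\zeta\sigma(s_+)[\psi(s)-y]_+,\\v(s)=\sup_{i\ge0}\epsilon_i[s-2\omega_{i+1}]_+,\qquad U(s)=\min\{2\omega_0,\ s-v(s)\}.\end{gathered}$$
The function $U$ is concave, nondecreasing, and $1$-Lipschitz. It fixes each $s\le0$, and $0<U(s)<s$ for $s>0$. For $s\le2\omega_n$, only indices $i\ge n$ contribute to $v(s)$, so
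$$U(s)\ge(1-\epsilon_n)s,\qquad0\le s\le2\omega_n.\tag{3.10}$$
Let
$$C=[-1,2\omega_0]\times[0,\psi(2\omega_0)],\qquad S=\Gamma\circ U\circ\ell:C\to C.$$
Since $\ell\circ\Gamma$ is the identity, $S^m=\Gamma\circ U^m\circ\ell$ and $\mathrm{Fix}(S)=[-1,0]\times\{0\}$.

Take $\phi=0$, $A(s,y)=(0,y)$, and $r=1$. Then $T(s,y)=(s,0)$ and $\Omega=\mathrm{Fix}(S)$. Finally, take
$$\delta=\frac{\zeta^2}{8(1+2\omega_0)},\qquad F=\delta I,\qquad\gamma=1,\qquad f\equiv(-\delta,0).$$
Then (H) holds and $x^*=(-1,0)$.

Next, we prove (i). For $x=(s,y)\in C$, the second coordinate of $Sx$ is at least $\psi(s/2)$, by (3.10). Hence
$$\Delta(x)=y+\|x-Sx\|\ge\max\{y,\psi(s/2)\},\qquad d(x)\le s_++y.$$
If $y\ge s_+$, then $d(x)\le2\Delta(x)$, and $\sigma(d(x))$ is bounded on $C$. Otherwise $d(x)\le2s$, and
$$d(x)\sigma(d(x))\le2s\,\sigma(2s)\le4^{q+1}\zeta^{-1}\psi(s/2).$$
In both cases (1.7) holds.

Next, we prove (ii). Write $\operatorname{lip}g(x)=\limsup_{x'\to x}\|g(x')-g(x)\|/\|x'-x\|$. This quantity is submultiplicative under composition, and a bound for it at every point of a convex set is a Lipschitz constant. At points $(s,y)$ with $s\le0$ we have $\operatorname{lip}S^m\le1$, because $\sigma(0)=0$.

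Let $s>0$. The assumptions on $\sigma$ give $\operatorname{lip}\sigma(s)\le q\sigma(s)/s$ and $\operatorname{lip}\psi(s)\le(1+q)\zeta\sigma(s)$. Therefore
$$\begin{aligned}(\operatorname{lip}\Gamma(s))^2&\le1+(1+q)^2\zeta^2\sigma(s)^2,\\(\operatorname{lip}\ell(s,y))^2&\le\bigl(1+(1+2q)\zeta^2\sigma(s)^2\bigr)^2+\zeta^2\sigma(s)^2.\end{aligned}$$
The number $l=\ell(s,y)$ satisfies $s\le l\le(1+\xi)s\le4\omega_0$. Choose $i$ with $4\omega_{i+1}<l\le4\omega_i$. Both $s$ and $U^m(l)$ are at most $l$. Also $\sigma(l)^2\le16^q\beta_i$ and $\zeta^2\beta_i\le1$. So there is $K\ge1$, depending only on $q$, with
$$\operatorname{lip}S^m(s,y)\le(1+K\zeta^2\beta_i)\operatorname{lip}U^m(l).\tag{3.11}$$

For every real $u$, we have $U(u)-2\omega_{i+1}\le(1-\epsilon_i)(u-2\omega_{i+1})$. We iterate this inequality and use $l>4\omega_{i+1}$. Since $U^m$ is concave and nondecreasing with $U^m(0)=0$, we obtain
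$$\operatorname{lip}U^m(l)\le\frac{U^m(l)}{l}\le\frac{1+e^{-m\epsilon_i}}2.\tag{3.12}$$
Now require $4K\zeta^2\beta_0\le1$ and $64K^2\zeta^2\le\varepsilon$.

If $m\ge64K(i+1)$, then $e^{-m\epsilon_i}\le e^{-4K\zeta^2\beta_i}\le1-2K\zeta^2\beta_i$, so (3.11) is at most $1$. If $m<64K(i+1)$, the monotonicity of $\beta_n$ and of $(n+1)\beta_n$ gives $\beta_i\le64K\beta_{m-1}$, so (3.11) is at most $1+\varepsilon\beta_{m-1}$. Thus (1.1) holds with $k_m=\varepsilon\beta_{m-1}$. Since $h_n=k_{n+1}$, this proves (ii).

For (iii), put $z_m=U^m(4\omega_0)$. For $m\ge1$ and $l\le4\omega_0$,
$$0\le U^m(l)-U^{m+1}(l)=v(U^m(l))\le v(z_m)=z_m-z_{m+1}.$$
These bounds are summable, and $\Gamma$ is Lipschitz on $[-1,2\omega_0]$.

Finally, we prove (iv). Start at $x_0=(\omega_0,0)$. Write $x_n=(s_n,\eta_n)$ and $w_n=U^{n+1}(\ell(x_n))$. The point $y_n=(1-\delta\alpha_n)\Gamma(w_n)+\delta\alpha_nx^*$ lies in $C$, so
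$$s_{n+1}=\frac{s_n+w_n}{2}-\frac{\delta\alpha_n(1+w_n)}2\ge\frac{s_n+w_n}{2}-\frac{\zeta^2\bar\alpha_n}{16},\qquad\eta_{n+1}\le\frac{\psi(w_n)}2.\tag{3.13}$$
We show by induction that
$$s_n\ge\omega_n,\qquad\eta_n\le\tfrac34\psi(s_n).\tag{3.14}$$
This holds for $n=0$. If it holds for $n$, then
$$\ell(x_n)\ge s_n+\tfrac14\zeta^2s_n\sigma(s_n)^2\ge\omega_n+\tfrac14\zeta^2\bar\alpha_n.$$
The last number is at most $2\omega_n$. By (3.10) and the monotonicity of $U$,
$$w_n\ge\omega_n+\tfrac14\zeta^2\bar\alpha_n-2(n+1)\epsilon_n\omega_n=\omega_n+\tfrac18\zeta^2\bar\alpha_n.$$
Hence (3.13) gives $s_{n+1}\ge\omega_n\ge\omega_{n+1}$.

Moreover, $w_n\le(1+\xi)s_n$ and $\zeta^2\bar\alpha_n=\zeta^2\beta_n\omega_n\le\xi w_n$. So (3.13) also gives $s_{n+1}\ge(1-\xi)w_n$, and
$$\psi(s_{n+1})\ge(1-\xi)^{q+1}\psi(w_n)\ge\tfrac23\psi(w_n)\ge\tfrac43\eta_{n+1}.$$
This proves (3.14). In particular $s_n>0$, so $\|x_n-x^*\|>1$ for all $n$. □

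Combining the positive and negative results gives two exact statements about classes of problems.

**Corollary 3.9.** *Let $\sigma$ be any gauge, let $\{\alpha_n\}\subset[0,1]$ satisfy (C1), and let $\mu_n=1/2$. Let $\mathcal P_\sigma$ be the class of problems that satisfy (H) and (1.7) and have bounded $C$.*

(i) *Algorithm (1.3) converges to $x^*$ for every problem in $\mathcal P_\sigma$ and every starting point if and only if $\sigma(0)>0$.*

(ii) *Let $\sigma(s)=s^{1/\theta-1}$ with $0<\theta<1$, let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and let $b>0$. Algorithm (1.3) converges to $x^*$ for every problem in $\mathcal P_\sigma$ with $k^{(i)}_m=O(m^{-b})$ and every starting point if and only if*
$$b>a\,\frac{2-2\theta}{2-\theta}.$$

*Proof.* Both sufficiency statements follow from Corollary 3.4. Necessity in (ii) follows from Theorem 3.8 with $\bar\alpha_n=\alpha_n$.

For necessity in (i), suppose that $\sigma(0)=0$, and put
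$$\bar\sigma(s)=\sup_{t>0}\ \min\{1,s/t\}\min\{1,\sigma(t)\},\qquad\bar\alpha_n=\frac1{n+1}\Bigl(1+\sum_{j=0}^n\sup_{i\ge j}\alpha_i\Bigr).$$
Then $\bar\sigma$ is a gauge with $\bar\sigma(0)=0$, and $\bar\sigma(s)/s$ is nonincreasing. On each bounded interval, $\sigma$ is at most a constant multiple of $\bar\sigma$. The sequence $\bar\alpha_n$ dominates $\alpha_n$ and meets the requirements of Theorem 3.8. That theorem, applied to $\bar\sigma$ and $\bar\alpha_n$, gives a problem in $\mathcal P_\sigma$ on which the algorithm does not converge to $x^*$. □
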